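# Short Proofs of Upper and Lower Bounds for Estimating the Mixing Density of a Power Series Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent counts are drawn from a mixture of the power series distributions $x^j\phi(x)\psi(j)$, with $x$ ranging over a known bounded interval. We give short proofs of the results of Loh (1992) on estimating the mixing density. If $\inf_j j!\psi(j)>0$, a single formula for the bias shows that his kernel estimator has squared error risk $O(1/\log n)$. This holds globally, under weighted loss over a Sobolev class, and locally, over a Lipschitz class at any interior point near which $\phi$ is positive. A single finite difference of a bump function shows that no estimator has maximum risk of smaller order than $1/(\log n)^2$ at such a point, or on an interval containing one if the Sobolev class is nonempty. In particular, no rate $1/n^r$ is attainable.

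*Key words and phrases.* Finite difference, kernel estimator, minimax risk, mixing density, power series distribution.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a count $X$ with

$$P(X=j)=\int_0^\alpha f_j(x)\,dG(x),\qquad f_j(x)=x^j\phi(x)\psi(j),\qquad j=0,1,2,\dots. \tag{1}$$

The probability distribution $G$ on $[0,\alpha]$ is unknown. The constant $\alpha<\infty$, the numbers $\psi(j)>0$ and the Borel function $\phi\ge0$ are known. We assume that $\phi$ is not identically zero and that $\sum_j f_j(x)=1$ whenever $\phi(x)>0$. Thus, with $\Psi(z)=\sum_j\psi(j)z^j$,

$$\phi(x)=1/\Psi(x)\le 1/\psi(0)\qquad\text{whenever }\phi(x)>0. \tag{2}$$

Any mass that $G$ places on $\{\phi=0\}$ is assigned to the outcome $X=\infty$.

Call $a\in(0,\alpha)$ *regular* if $\phi$ is positive on a neighborhood of $a$. By (2), $\phi$ is analytic near a regular point. In each of the following examples, every point of $(0,\alpha)$ is regular and $\inf_j j!\psi(j)>0$.

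EXAMPLE 1 (Poisson). $\phi(x)=e^{-x}$ and $\psi(j)=1/j!$.

EXAMPLE 2 (Negative binomial). $\alpha=1$, $\phi(x)=(1-x)^\nu$ and $\psi(j)=\binom{j+\nu-1}{j}$, where $\nu$ is a positive integer.

EXAMPLE 3 (Logarithmic series). $\alpha=1$, $\phi(x)=-x/\log(1-x)$ and $\psi(j)=1/(j+1)$.

Loh (1992) introduced a kernel estimator of $g=G'$. He proved that it is consistent, that its local and global risks are $O(1/\log n)$, and that no estimator attains a polynomial rate. Our purpose is to prove these results simply. Theorems 1 to 5 below correspond to his theorems with the same numbers. They concern the same estimator, classes and losses, and the two lower bounds are stronger than his. In Theorem 1 we state a continuity condition that his proof uses tacitly and that cannot be dropped.

Logarithmic lower bounds are already known for related classes. Zhang (1995) and Loh and Zhang (1996) obtained them, together with modified kernel estimators that are rate optimal in Example 2 and nearly so in Example 1. Hengartner (1997) found the optimal global rate for Poisson mixtures by means of orthogonal polynomials. Roueff and Rydén (2005) extended and simplified that approach. Their global lower bound compares just two densities, as ours does, but it requires supremum norm estimates for orthogonal polynomials. What we offer is a shorter argument rather than a new rate.

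The closest construction known to us is that of Fathallah (2026), for Poisson mixtures with growing exposure. He combines disjoint bumps, with weights chosen at a vertex of a polytope so that many moments vanish, and then applies a $\chi^2$ estimate and Assouad's lemma. For binomial mixtures, Lee and Kennedy (2026) obtain local lower bounds from blocks of Legendre polynomials. We also use disjoint bumps, but weight them by alternating binomial coefficients. These weights are a classical device for matching moments; see, for example, Diakonikolas, Kane and Stewart (2015), Appendix B. With this choice, integration against the perturbation is a finite difference, and one application of Cauchy's estimate controls all the probabilities in (1) at once. The same perturbation serves for both losses. No moment equations, orthogonal polynomials or hypercubes of alternatives are needed.

For the upper bounds we keep Loh's variance calculation and the integration by parts that he uses for consistency. His two rate theorems each rest on a further, separate analysis of the bias. We observe that $\int t^2|k'(t)|\,dt$ is automatically finite for his kernels $k$, so that the one integration by parts gives all three results.

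Section 2 treats the kernel estimator and Section 3 the lower bounds. Two short lemmas are proved in the Appendix. Throughout, $\|\cdot\|_2$ is the norm of $L_2(\mathbb R)$, and $C,c$ are positive constants that depend neither on $n$ nor on the member $G$ of the class under discussion.

## 2 The kernel estimator

Let $k$ be a continuous probability density with $\int t^2k(t)\,dt<\infty$ whose characteristic function $k^*$ vanishes outside $[-1,1]$. Loh also requires that $k$ be even and that $\int|tk'(t)|\,dt<\infty$. We do not need the first condition, and the second is contained in the following lemma.

**Lemma 1** $\displaystyle\int(1+t^2)|k'(t)|\,dt<\infty$.

Fix $0<\beta<1/\alpha$. Put $\sigma=(\beta\log n)^{1/2}$ and

$$k_\sigma(x)=\sigma k(\sigma x)=\frac1{2\pi}\int_{-\sigma}^{\sigma}k^*(t/\sigma)e^{-itx}\,dt .$$

Differentiation under the integral sign gives $|k_\sigma^{(j)}|\le\sigma^{j+1}$. It also shows that Loh's estimator can be written as

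$$\hat g_n(x)=\frac1{n\phi(x)}\sum_{i=1}^nK_n(X_i,x),\qquad K_n(j,x)=\frac{(-1)^jk_\sigma^{(j)}(x)}{j!\,\psi(j)}, \tag{3}$$

where we set $K_n(\infty,x)=0$. We assume throughout this section that

$$\inf_{j\ge0}j!\,\psi(j)>0. \tag{4}$$

Since $P(X=j)\le\alpha^j\psi(j)/\psi(0)$, we have, for all $x$ and $G$,

$$\frac1nEK_n^2(X,x)\le\frac Cn\sum_{j=0}^\infty\frac{\sigma^{2j+2}\alpha^j}{j!}=C\sigma^2n^{\alpha\beta-1}=o(1/\log n). \tag{5}$$

Hence only the bias needs further attention.

Let $H(x)=\int_{[0,\alpha]\cap(-\infty,x]}\phi\,dG$, so that $0\le H\le1/\psi(0)$. Summing an absolutely convergent Taylor series and then integrating by parts, we get

$$EK_n(X,x)=\int\sum_{j=0}^\infty\frac{(-y)^j}{j!}k_\sigma^{(j)}(x)\,dH(y)=\int k_\sigma(x-y)\,dH(y)=\sigma\int k'(t)H(x-t/\sigma)\,dt .$$

By Lemma 1, $\int k'(t)\,dt=0$ and $\int tk'(t)\,dt=-1$. Therefore

$$EK_n(X,x)-\phi(x)g(x)=\sigma\int k'(t)D_x(-t/\sigma)\,dt, \tag{6}$$

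where

$$D_x(v)=H(x+v)-H(x)-v\phi(x)g(x).$$

Each of the next three theorems follows by inserting a bound for the remainder $D_x$ into (6).

**Theorem 1** *Suppose that (4) holds, that $a$ is regular and that $g(a)=G'(a)$ exists. Then $E[\hat g_n(a)-g(a)]^2\to0$ as $n\to\infty$.*

PROOF. As $\phi$ is continuous at $a$, we have $H'(a)=\phi(a)g(a)$. Thus $D_a(v)/v\to0$ as $v\to0$. This ratio is bounded on $\mathbb R\setminus\{0\}$ because $H$ is bounded. By Lemma 1 and dominated convergence, (6) tends to zero at $x=a$. Now use (5). □

REMARK. In place of regularity, Loh's statement asks only that $\phi(a)>0$, but his proof also uses continuity of $\phi$ at $a$. By (2), these two conditions together are equivalent to regularity. Continuity cannot be omitted. If $\phi$ in Example 1 is replaced by zero on $[0,a)$, $G$ is uniform and $k$ is even, then $E\hat g_n(a)\to g(a)/2$.

Let $M>0$ and $\delta>0$, with $[a-\delta,a+\delta]\subset(0,\alpha)$. Denote by $\mathcal G(a,\delta,M)$ the class of distributions $G$ on $[0,\alpha]$ for which $g=G'$ exists on $[a-\delta,a+\delta]$ and

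$$|g(a+v)-g(a)|<M|v|,\qquad 0<|v|\le\delta .$$

**Theorem 2** *Suppose that (4) holds and that $a$ is regular. Then*

$$\sup_{G\in\mathcal G(a,\delta,M)}E[\hat g_n(a)-g(a)]^2=O(1/\log n).$$

PROOF. By (5), (6) and Lemma 1, it suffices to show that $|D_a(v)|\le Cv^2$ for all $v$, since the bias is then at most $C/\sigma$.

For $|v|\le\delta$, write $\Delta(v)=G(a+v)-G(a)$. The mean value theorem gives $|\Delta(v)-vg(a)|\le Mv^2$. Taking $v=\delta$ shows that $g(a)\le\delta^{-1}+M\delta$, and hence $|\Delta(v)|\le C|v|$. Since $\phi$ is bounded and is differentiable at $a$, we also have $|\phi(y)-\phi(a)|\le C|y-a|$ on $[0,\alpha]$. Consequently

$$|D_a(v)|\le\phi(a)|\Delta(v)-vg(a)|+C|v|\,|\Delta(v)|\le Cv^2 .$$

For $|v|>\delta$ the bound follows from the boundedness of $H$ and $g(a)$. □

REMARK. The conditions on $\phi$ in Loh's Theorem 2 are $\phi(a)>0$ and a Lipschitz condition at $a$. These imply that $a$ is regular.

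We turn to global loss. Let $\mathcal F(M)$ be the class of distributions $G$ with a density $g=G'$ on $[0,\alpha]$ such that $\phi g$, extended by zero, is differentiable on $\mathbb R$ and

$$\|(\phi g)'\|_2<M^{1/2}\int_0^\alpha\phi(x)g(x)\,dx. \tag{7}$$

This is Loh's class with its normalizing constant written out. In the loss below, the integrand is taken to be zero where $\phi=0$.

**Theorem 3** *Suppose that (4) holds and that $\mathcal F(M)$ is nonempty. Then*

$$\sup_{G\in\mathcal F(M)}E\int_0^\alpha[\hat g_n(x)-g(x)]^2\phi^2(x)\,dx=O(1/\log n).$$

PROOF. An everywhere differentiable function with integrable derivative is the integral of that derivative [Rudin (1987), Theorem 7.21]. Applied to $H'=\phi g$, this gives

$$D_x(v)=v^2\int_0^1(1-s)H''(x+sv)\,ds .$$

By (2) and (7), $\|H''\|_2\le M^{1/2}/\psi(0)$. Minkowski's inequality now bounds the $L_2(dx)$ norm of (6) by

$$\frac{\|H''\|_2}{2\sigma}\int t^2|k'(t)|\,dt\le\frac C\sigma .$$

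The variance term is handled by integrating (5) over $[0,\alpha]$. □

## 3 Lower bounds

Condition (4) is not needed in this section. We use the two point method of Le Cam (1973), which we first recall.

Let $g_+$ and $g_-$ be mixing densities. Let $P_\pm$ be the corresponding laws of $X$, and put $L_1(g_+,g_-)=\sum_j|P_+(j)-P_-(j)|$, where the sum includes $j=\infty$. If $L_1(g_+,g_-)\le1/n$, the two laws of the sample satisfy

$$\sum\min(P_+^n,P_-^n)\ge\Big[\sum_j\min\{P_+(j),P_-(j)\}\Big]^n\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12 .$$

For any estimator $\hat T_n$ and any seminorm $\|\cdot\|$, the triangle inequality gives $\|\hat T_n-g_+\|^2+\|\hat T_n-g_-\|^2\ge\|g_+-g_-\|^2/2$. Summing this against $\min(P_+^n,P_-^n)$, we obtain

$$\max_\pm E_\pm\|\hat T_n-g_\pm\|^2\ge\|g_+-g_-\|^2/8\qquad\text{if }L_1(g_+,g_-)\le1/n. \tag{8}$$

Now fix a regular point $a$. Choose $R>0$ so small that every point of $J=[a-2R,a+2R]$ is regular and $\Psi$ has no zero in the complex disc $|z-a|\le2R$. This is possible because $\Psi$ converges at a point to the right of $a$ and $\Psi(a)>0$. Write $I=[a-R,a+R]$.

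Let $b(t)=\cos^2\pi t$ for $|t|\le1/2$ and $b(t)=0$ otherwise. For an integer $m\ge1$, put $h=R/(4m)$ and

$$u(x)=\binom{2m}{m}^{-1}\sum_{l=-m}^m(-1)^l\binom{2m}{m+l}\,b\Big(\frac{x-a}h-l\Big). \tag{9}$$

The function $u$ is continuously differentiable and vanishes outside $I$. Its bumps do not overlap, their coefficients sum to zero, and the coefficient of largest modulus is the central one, which equals $1$. Since $|b'|\le\pi$, $\|b\|_2^2=3/8$ and $\|b'\|_2^2=\pi^2/2$, it follows that

$$\int u=0,\qquad |u|\le u(a)=1,\qquad |u'|\le\pi/h, \tag{10}$$

$$\|u'\|_2\ge h^{-1/2},\qquad \frac{\|u\|_2}{\|u'\|_2}=\frac{h\|b\|_2}{\|b'\|_2}\ge\frac h4 . \tag{11}$$

**Lemma 2** *There is a constant $A$, not depending on $m$, such that*

$$\sum_{j=0}^\infty\Big|\int_I u(x)f_j(x)\,dx\Big|\le Ah\,4^{-m}.$$

We take $m=\lceil\log n\rceil$. Then $h$ is of exact order $1/\log n$, and the bound in Lemma 2 is $o(1/n)$. As $\phi>0$ on $I$, adding a multiple of $u$ to a density does not change $P(X=\infty)$. Thus

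$$L_1(g_+,g_-)=o(1/n)\qquad\text{whenever }g_+-g_-=\lambda_nu\text{ with }\lambda_n\text{ bounded}. \tag{12}$$

**Theorem 4** *Suppose that $a$ is regular. Then there is a $c>0$ such that, for all large $n$,*

$$\inf_{\hat T_n}\ \sup_{G\in\mathcal G(a,\delta,M)}E[\hat T_n-g(a)]^2\ge c/(\log n)^2 .$$

*In particular, $n^r$ times the left side tends to infinity for every $r>0$.*

PROOF. Put $g_\pm=\alpha^{-1}\pm Mhu/4$ on $[0,\alpha]$. By (10), for large $n$ these are probability densities with $|g_\pm'|\le\pi M/4<M$. Their distributions therefore belong to $\mathcal G(a,\delta,M)$. Also $g_+(a)-g_-(a)=Mh/2$. In view of (12), we may apply (8) with $\|v\|=|v(a)|$, which gives the lower bound $M^2h^2/32$. □

**Theorem 5** *Let $0\le\rho<\gamma\le\alpha$, and suppose that $(\rho,\gamma)$ contains a regular point. Then $\mathcal F(M)$ is nonempty for all large $M$. Whenever it is nonempty, there is a $c>0$ such that, for all large $n$,*

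$$\inf_{\hat T_n}\ \sup_{G\in\mathcal F(M)}E\int_\rho^\gamma[\hat T_n(x)-g(x)]^2\phi^2(x)\,dx\ge c/(\log n)^2 .$$

*In particular, $n^r$ times the left side tends to infinity for every $r>0$.*

PROOF. Take $a$ to be the regular point and $R$ so small that $J\subset(\rho,\gamma)$. Let $q$ be a continuously differentiable density on $\mathbb R$ that vanishes outside $J$ and is positive on $I$. As $\phi$ is smooth and positive near $J$, the distribution with density $q$ lies in $\mathcal F(M)$ for all large $M$.

By (10) and (11), the functions $q_\pm=q\pm u/\|u'\|_2$ are densities for large $n$, and $\|(\phi q_\pm)'\|_2\le C$. Let $g_*$ be the density of any member of $\mathcal F(M)$, and put

$$g_\pm=(1-\varepsilon)g_*+\varepsilon q_\pm .$$

Since (7) is strict, we can fix $\varepsilon\in(0,1)$, independently of $n$, so that

$$\|(\phi g_\pm)'\|_2\le(1-\varepsilon)\|(\phi g_*)'\|_2+\varepsilon C<(1-\varepsilon)M^{1/2}\int\phi g_*\le M^{1/2}\int\phi g_\pm .$$

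Both distributions then belong to $\mathcal F(M)$, and $g_+-g_-=2\varepsilon u/\|u'\|_2$. With $\|v\|^2=\int_\rho^\gamma v^2\phi^2$, (11) gives

$$\|g_+-g_-\|\ge\frac{\varepsilon h}2\min_I\phi .$$

The result follows from (8) and (12). □

REMARK. These theorems contain Theorems 4 and 5 of Loh (1992).

In his local problem, $\phi(a)>0$ and $\phi$ is smooth near $a$, so $a$ is regular. If $\phi(a)=0$ were allowed, his summability condition, continuity and (2) would force $\phi$ to vanish near $a$. Then $P_+=P_-$ for small $R$, and the proof of Theorem 4 still applies.

In his global problem, $\phi$ is continuous on $[0,\alpha]$ and $\Psi(\gamma)<\infty$. Choose $x_0$ with $\phi(x_0)>0$ and let $y=\max(x_0,\gamma)$. On $[0,y]$, each value of $\phi$ is either $0$ or at least $1/\Psi(y)>0$. By continuity the value $0$ does not occur, so every point of $(\rho,\gamma)$ is regular.

## 4 Appendix

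PROOF OF LEMMA 1. Let $w$ be a Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Then $k$ and $k*w$ have the same transform, so $k=k*w$ and $k'=k*w'$. Since $1+(s+t)^2\le2(1+s^2)(1+t^2)$,

$$\int(1+t^2)|k'(t)|\,dt\le2\int(1+s^2)k(s)\,ds\int(1+t^2)|w'(t)|\,dt<\infty.\qquad\square$$

PROOF OF LEMMA 2. Let $\epsilon_j\in\{-1,1\}$ be the sign of $\int_I uf_j$, and put

$$F(z)=\frac1{\Psi(z)}\sum_{j=0}^\infty\epsilon_j\psi(j)z^j .$$

This function is analytic on a neighborhood of the disc $|z-a|\le2R$ and is real on $I$. On the disc it satisfies

$$|F|\le A:=\frac{\Psi(a+2R)}{\min_{|z-a|\le2R}|\Psi(z)|}.$$

By (2) and (9), the sum to be bounded equals

$$\int_I uF=h\binom{2m}{m}^{-1}\int_{-1/2}^{1/2}b(t)\sum_{l=-m}^m(-1)^l\binom{2m}{m+l}F(a+ht+lh)\,dt .$$

Up to sign, the inner sum is a difference of $F$ of order $2m$ with step $h$, and all its nodes lie in $I$. By the mean value theorem for differences, it equals $\pm h^{2m}F^{(2m)}(\xi)$ for some $\xi\in I$. Cauchy's estimate on the disc of radius $R$ about $\xi$ gives $|F^{(2m)}(\xi)|\le A(2m)!/R^{2m}$. As $0\le b\le1$ and $(2m)!\le(2m)^{2m}$, we conclude that

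$$\int_I uF\le Ah\Big(\frac{2mh}R\Big)^{2m}=Ah\,4^{-m}.\qquad\square$$
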